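# Active Learning: The Least Probable Disagreement Region Is a Minimum Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

The least probable disagreement region (LPDR) of a sample is the smallest probability mass that a classifier must relabel in order to change its prediction on that sample. With more than two classes, the cheapest change may move several classes together, and this paper asks which ones. For linear classifiers on features with many Gaussian noise coordinates, the answer is one side of a minimum cut in the graph of class boundaries. It follows that LPDR sampling gives every split of the $K$ classes at least a $1/(K-1)$ share of the queries in the limit. Isotropic parameter perturbation, the proposed substitute for LPDR, lacks this property and can need arbitrarily many times more labels. An explicit tree-structured noise covariance repairs the substitute.

## 1 Introduction

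Uncertainty-based active learning queries the samples whose predictions are easiest to change. *Active Learning: Sampling in the Least Probable Disagreement Region* (Anonymous, n.d.), called the source paper below, measures this ease by

$$L_{\hat h}(x)=\inf\{\rho(h,\hat h):h(x)\neq\hat h(x)\},\qquad \rho(h,h')=\mathbb P[h(X)\ne h'(X)].$$

Its algorithm, DRAL, avoids the infimum. It adds isotropic Gaussian noise to the last layer and ranks samples by the *disagree ratio*, the probability that the noise changes their prediction. Conjecture 2 of the source paper says that the two rankings agree. The supporting calculation has two classes, while the experiments have up to 200.

Several classes raise a new question. To push a sample from class $a$ into class $b$, one can move the weights of $b$, but this disturbs every boundary of $b$. Moving a neighbor along with $b$ preserves their common boundary and disturbs the neighbor's other boundaries. *Which classes should move together, and what does the answer imply about where the labels go?* There are three contributions.

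1. **A formula.** In high dimension, the optimal set is one side of a minimum cut. LPDR is then proportional to the smallest product of a logit gap and an edge connectivity (Theorem 1).
2. **The matching perturbation.** LPDR distributes its queries over the boundaries as a cut sparsifier distributes its samples over edges. Noise with a class covariance $\Sigma$ selects the same samples exactly when the standard deviations of its pairwise differences are inversely proportional to the connectivities. Such a $\Sigma$ always exists (Theorem 2).
3. **A separation.** From a warm start, LPDR and the repaired perturbation use $O(Kd\log^3K)$ labels per halving of the error, with an absolute constant. The isotropic perturbation needs $d$ times a factor that is unbounded, already for three classes and standard Gaussian data (Theorems 3 and 4).

## 2 Related Work

*LPDR* reappears as the least disagree metric in Cho et al. (2024), where its relation to the disagree ratio is again proved for two classes in the plane. Its sublevel sets are essentially the disagreement regions of balls (Hanneke, 2014). Friedman (2009) and Mahalanabis (2011) bound the mass of these regions for smooth binary problems by linearizing $\rho$, and Lemma 1 below uses the same idea. I know of no earlier evaluation of LPDR for three or more classes.

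*Margin-based sampling* is analyzed for two classes by Balcan et al. (2007) and Balcan & Long (2013). Raj & Bach (2022) prove convergence of a multiclass uncertainty sampler under a margin assumption. Ailon et al. (2012) sample disagreement regions at several scales, as Algorithm 1 does.

*Graphs on the classes* appear in Yona et al. (2022), who use the unweighted adjacency graph to save comparison queries. Diakonikolas et al. (2026) use the masses of individual boundaries as regularity parameters in robust learning. Here the relevant quantities are the cuts of the weighted graph.

*Cut sparsification* originates with Benczúr & Karger (1996). Sampling by edge connectivity was analyzed by Fung & Harvey (2010) and independently by Hariharan and Panigrahi (see Fung et al., 2011). Their cut-counting theorem is used for Theorem 3. Both $1/L$ and inverse connectivity are sensitivities in the sense of Langberg & Schulman (2010).

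## 3 LPDR as a Minimum Cut

This section defines the boundary graph, evaluates LPDR, and compares its ranking with that of the disagree ratio.

### 3.1 Setting

Write $x=(z,g)\in\mathbb R^k\times\mathbb R^d$, $\bar x=(1,x)$ and $\bar z=(1,z)$. The hypotheses are all classifiers $h_W(x)=\arg\max_{a\in[K]}\langle w_a,\bar x\rangle$, with ties broken by index. Logit differences are written $W_{ab}(x)=\langle w_a-w_b,\bar x\rangle$, and $|\cdot|$ is the Euclidean or Frobenius norm.

**Assumption 1.** *The sample is $X=(Z,G)$, where $G\sim\mathcal N(0,I_d)$ is independent of $Z$. The density $p$ of $Z$ is positive and continuous, with $p(z)\le Ce^{-c|z|}$. A reference classifier $h^*=h_{W^*}$ has rows $w_a^*=(w^*_{a0},v_a,0)$, where $v_1,\dots,v_K$ are affinely independent.*

After whitening, this covers every finite Gaussian mixture with a common covariance and every classifier with affinely independent weight vectors. One takes $z$ to be the coordinates in the span of the means and weights.

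The constants $c,C,B,r,d_0$ may depend on $(p,W^*)$ but never on $d$. The constants $c_0,C_0$ are absolute. Let $\mathcal B_r=\{h:\rho(h,h^*)\le r\}$.

A classifier is unchanged by adding a common row or by positive scaling. We therefore assume $\sum_aw_a^*=0$ and put

$$\mathcal V=\{V:\text{the rows of }V\text{ sum to }0,\ \langle V,W^*\rangle=0\}.$$

For small $r$, Lemma 1 allows us to normalize all parameters of hypotheses in $\mathcal B_r$ to lie in $W^*+\mathcal V$.

### 3.2 The Boundary Graph

Give the pair of classes $\{a,b\}$ the weight

$$\gamma_{ab}=\lim_{t\downarrow0}\frac1t\,\mathbb P\big[h^*\text{ ranks }a\text{ first and }b\text{ second at }X,\ W^*_{ab}(X)\le t\big].$$

Appendix A.1 shows that this limit exists and is positive and symmetric. Define the cut values and connectivities

$$\gamma(S)=\sum_{a\in S,\,b\notin S}\gamma_{ab},\qquad \lambda_{ab}=\min\{\gamma(S):a\in S,\ b\notin S\}.$$

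Also put

$$\lambda_{\min}=\min_{a\ne b}\lambda_{ab},\qquad\Gamma=\sum_{a<b}\gamma_{ab},\qquad\Theta=\sum_{a<b}\frac{\gamma_{ab}}{\lambda_{ab}}.$$

For $\hat h=h_{\hat W}$ and $y=\hat h(x)$, the *cut margin* of $x$ is

$$M(x)=\min_{j\ne y}\lambda_{yj}\hat W_{yj}(x).$$

### 3.3 Evaluation of LPDR

**Theorem 1.** *Let $\kappa=\sqrt{2/\pi}$. There is a constant $B$ such that, for every $\eta\in(0,1)$, some $r>0$ has the following property. For all $d$, all $\hat h\in\mathcal B_r$ and all $x$,*

$$L_{\hat h}(x)\ge\min\Big\{r,\ \frac{(1-\eta)\kappa M(x)}{|g|+B|\bar z|}\Big\},$$

*and, if $M(x)<r|g|$,*

$$L_{\hat h}(x)\le\frac{(1+\eta)\kappa M(x)}{|g|}.$$

*In particular, for $\hat h=h^*$, we have $\sqrt d\,L_{h^*}(X)/M(X)\to\kappa$ in probability as $d\to\infty$.*

Appendix A.2 gives the proof. The upper bound is attained by adding one multiple of $g$ to the weights of all classes on one side of a minimum cut. For the binary classifier $\operatorname{sgn}(z)$ on standard Gaussian data, the formula gives $|z|/(\pi|g|)$. This is the small-angle form of the source paper's expression, an angle divided by $\pi$.

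### 3.4 Which Noise Reproduces LPDR?

Perturb $\hat W$ by a matrix with independent columns distributed as $\mathcal N(0,\sigma^2\Sigma)$, and call the resulting classifier $h$. Put

$$D_\Sigma(x)=\mathbb P[h(x)\ne\hat h(x)],\qquad s_{ab}^2=\Sigma_{aa}+\Sigma_{bb}-2\Sigma_{ab},$$

and assume $s_{ab}>0$ for $a\ne b$. DRAL uses $\Sigma=I$.

From a pool of $m$ independent samples, the *$L$-query* and the *$M$-query* select a minimizer of their score. The *$D_\Sigma$-query* selects a maximizer of $D_\Sigma$. Here $\sigma>0$ may be any value, fixed before the pool is drawn, with $\mathbb E\rho(h,\hat h)\le1/m$. Equality is the source paper's calibration for query size one. The *type* of a sample is the unordered pair of its two highest classes under $\hat h$.

**Theorem 2.** *Let $d,m\to\infty$ and $\rho(\hat h,h^*)\to0$, at arbitrary rates.*

1. *The $L$-query equals the $M$-query with probability tending to one. It has type $\{a,b\}$ with limiting probability $\gamma_{ab}/(\Theta\lambda_{ab})$. Moreover $\Theta\le K-1$, and for every nonempty proper $S\subset[K]$ the type crosses $S$ with limiting probability at least $1/(K-1)$.*
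2. *The $D_\Sigma$-query has type $\{a,b\}$ with limiting probability proportional to $\gamma_{ab}s_{ab}$.*
3. *The $L$-query and the $D_\Sigma$-query agree with probability tending to one if and only if $s_{ab}\lambda_{ab}$ is the same for all pairs. With $\lambda_{aa}=\infty$, the matrix*

$$\Sigma^{\rm cut}_{ab}=\tfrac12\big(\lambda_{\min}^{-2}-\lambda_{ab}^{-2}\big)$$

*is positive semidefinite and satisfies this condition.*

Appendix A.3 gives the proof. Conjecture 2 of the source paper therefore fails in this regime unless all connectivities are equal. The numbers $s_{ab}$ determine the joint law of the noise differences, so the repair is unique up to scale and to noise shared by all classes.

The proof is unchanged if $\Sigma$ varies and converges. By Lemma 2(a), one may thus build $\Sigma^{\rm cut}$ from the boundary graph of $\hat h$, which requires no labels.

## 4 Active Learning with the Cut Margin

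This section shows that the difference between the rankings costs labels. Labels are given by an unknown target $h^\dagger\in\mathcal B_r$, and the learner knows $\mathcal B_r$ as a warm start.

### 4.1 Algorithm and Upper Bound

The algorithm keeps the source paper's loop of training and querying from random pools. It randomizes the pool size in order to reach several scales of LPDR.

> **Algorithm 1**
>
> **Input:** $\mathcal B_r$, a query rule, and integers $n,T$.
>
> For $t=0,\dots,T-1$:
> 1. Set $\epsilon_t=2r\,2^{-t}$, and choose any $\hat h\in\mathcal B_r$ consistent with all labels so far.
> 2. Repeat $n$ times: draw $\zeta\in(0,1]$ with density proportional to $1/(\zeta+K^{-3})$, and make one query from a fresh pool of size $\lceil\zeta/\epsilon_t\rceil$.
>
> **Output:** any consistent hypothesis in $\mathcal B_r$.

**Theorem 3.** *Let $r$ be sufficiently small, $d\ge d_0$ and $0<\epsilon<r$. Run Algorithm 1 with $L$-, $M$- or $D_{\Sigma^{\rm cut}}$-queries, taking*

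$$n=\lceil C_0Kd\log^3K\rceil,\qquad T=\lceil\log_2(2r/\epsilon)\rceil.$$

*For every target in $\mathcal B_r$, the output has error at most $\epsilon$ with probability at least $1-Te^{-cd}$.*

Appendices A.4 and A.5 give the proof.

### 4.2 Lower Bounds

**Theorem 4.** *Let $r$ be sufficiently small, $d\ge d_0$ and $0<\epsilon<r/10$. Suppose a procedure uses at most $N$ labels and, for every target in $\mathcal B_r$, attains error at most $\epsilon$ with probability at least $1/2$. Then*

$$N\ge\frac{(K-1)d\log\frac r{10\epsilon}-1}{\log K}.$$

*Suppose in addition that each query is a $D_I$-query from a fresh pool, with $\hat h\in\mathcal B_r$, $m$ and an admissible $\sigma$ chosen adaptively. Then*

$$N\ge\frac{\Gamma}{4\lambda_{\min}}\Big(d\log\frac r{10\epsilon}-2\Big).$$

Appendix A.6 gives the proof. LPDR sampling is thus within a factor $O(\log^4K)$ of the best possible rate. No choice of training rule or pool sizes removes the factor $\Gamma/\lambda_{\min}$ from isotropic perturbation.

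## 5 Examples

Both examples use standard Gaussian data and a parameter $\beta\to\infty$.

**A rare class.** Take logits $(z_1,z_2,z_3-\beta)$. By symmetry, $\gamma_{13}=\gamma_{23}=\delta\gamma_{12}$ for some $\delta>0$. We have $\gamma_{12}\to1/(2\sqrt\pi)$, while $\gamma_{13}$ is at most the density of $Z_3-Z_1$ at $\beta$. Hence $\delta\to0$.

**Two groups.** Take logits $(z_1+\beta z_5,\,z_2+\beta z_5,\,z_3,\,z_4)$. Every class has probability $1/4$. Here $\gamma_{12}=\gamma_{34}\to1/(4\sqrt\pi)$. The other four weights have a common value $\delta\gamma_{12}=O(1/\beta)$, so again $\delta\to0$. The minimum cut separates two classes from the other two, and class frequencies do not reveal it.

Table 1: Limiting share of queries crossing the minimum cut, for $\delta\le1/2$.

| | Minimum cut | LPDR | Isotropic noise | $\Gamma/\lambda_{\min}$ |
|---|---|---|---|---|
| Rare class | $\{3\}$ | $\frac{1+\delta}{2+\delta}\to\frac12$ | $\frac{2\delta}{1+2\delta}\to0$ | $1+\frac1{2\delta}$ |
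| Two groups | $\{1,2\}$ | $\frac{1+2\delta}{3+2\delta}\to\frac13$ | $\frac{2\delta}{1+2\delta}\to0$ | $1+\frac1{2\delta}$ |

The share $1/(K-1)$ is attained in both limits. The gap between Theorems 3 and 4 is unbounded in both.

## 6 Conclusion

In high dimension, multiclass LPDR is a margin weighted by minimum cuts. The weights keep every group of classes from being neglected. Isotropic perturbation discards them, and the covariance $\Sigma^{\rm cut}$ restores them.

The results concern a linear last layer, exact scores and one query per pool. The label bounds are local and assume noiseless labels. The radius $r$ is independent of $d$, but neither $r$ nor $d_0$ is made explicit.

## References

N. Ailon, R. Begleiter, and E. Ezra. Active learning using smooth relative regret approximations with applications. COLT, 2012.

Anonymous. Active learning: Sampling in the least probable disagreement region. Manuscript under double-blind review, n.d.

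M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. COLT, 2007.

M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. COLT, 2013.

A. Benczúr and D. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. STOC, 1996.

S. J. Cho, G. Kim, J. Lee, J. Shin, and C. D. Yoo. Querying easily flip-flopped samples for deep active learning. ICLR, 2024.

I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

E. Friedman. Active learning for smooth problems. COLT, 2009.

W. S. Fung and N. Harvey. Graph sparsification by edge-connectivity and random spanning trees. arXiv:1005.0265, 2010.

W. S. Fung, R. Hariharan, N. Harvey, and D. Panigrahi. A general framework for graph sparsification. STOC, 2011.

R. Gomory and T. C. Hu. Multi-terminal network flows. J. SIAM, 9(4), 1961.

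S. Hanneke. Theory of disagreement-based active learning. Foundations and Trends in Machine Learning, 7(2–3), 2014.

M. Langberg and L. Schulman. Universal $\varepsilon$-approximators for integrals. SODA, 2010.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

S. Mahalanabis. A note on active learning for smooth problems. arXiv:1103.3095, 2011.

A. Raj and F. Bach. Convergence of uncertainty sampling for active learning. ICML, 2022.

G. Yona, S. Moran, G. Elidan, and A. Globerson. Active learning with label comparisons. UAI, 2022.

## A Proofs of Theorems

Besides max-flow min-cut, two graph theorems are used.

**(GH)** (Gomory & Hu, 1961.) There is a weighted tree on $[K]$ in which each edge has weight $\gamma(S)$, where $S$ is a component left by deleting that edge. The least weight on the tree path from $a$ to $b$ is $\lambda_{ab}$. In particular, $\lambda_{ab}\ge\ell$ defines an equivalence relation for each $\ell$.

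**(FH)** (Fung & Harvey, 2010, Theorem 1.6.) If every pair in a set $E$ has connectivity at least $\ell$, then for $\alpha\ge1$ the cuts of value at most $\alpha\ell$ have at most $K^{2\alpha}$ distinct intersections with $E$. The result is stated for multigraphs and extends to real weights by rational approximation.

### A.1 Local Geometry

Let $\Pi_{ab}=\{x:W^*_{ab}(x)=0\}$. Let $F_{ab}$ be the part of $\Pi_{ab}$ where logits $a,b$ strictly exceed all others. By affine independence, $F_{ab}$ is nonempty and relatively open, with a null relative boundary.

Put $e_{ab}=((v_a-v_b)/|v_a-v_b|^2,\,0)$, so that $W^*_{ab}(x+se_{ab})=s$ for $x\in\Pi_{ab}$. In these coordinates Lebesgue measure is $\mu_{ab}(dx)\,ds$, where $\mu_{ab}$ is surface measure divided by $|v_a-v_b|$. With $f$ the density of $X$, define

$$\nu_{ab}=\mathbb 1_{F_{ab}}f\mu_{ab},\qquad \|V\|=\sum_{a<b}\int|V_{ab}|\,d\nu_{ab}.$$

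The measure $\nu_{ab}$ is the product of $\mathcal N(0,I_d)$ and a fixed measure in $z$ with all moments finite.

**Lemma 1.** *Uniformly in $d$, the following hold.*

*(a) $c|V|\le\|V\|\le C|V|$ on $\mathcal V$.*

*(b) If $\rho(h_W,h^*)\to0$, then after centering and positive scaling, $W\in W^*+\mathcal V$ and $|W-W^*|\to0$.*

*(c) If distinct $W,W'\in W^*+\mathcal V$ tend to $W^*$, then $\rho(h_W,h_{W'})/\|W-W'\|\to1$.*

*Proof.* Each statement involves at most $2K$ weight vectors in the $g$-space. By rotation, or by padding with zeros, we may assume $d=2K$.

(a) Suppose $V$ is centered and $\|V\|=0$. Each affine function $V_{ab}$ vanishes on $F_{ab}$, so it is a multiple of $W^*_{ab}$. The identity $V_{ab}+V_{bj}=V_{aj}$ and the linear independence of $W^*_{ab},W^*_{bj}$ force all the multiples to agree. Thus $V$ is a multiple of $W^*$. Hence $\|\cdot\|$ is a norm on the finite-dimensional space $\mathcal V$.

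(b) Center $W$, which leaves it nonzero because $h_W$ is eventually nonconstant. Scale it to $|W|=|W^*|$ and consider a limit point $W^\infty$. On the interior of $\{h^*=a\}$ we have $W^\infty_{ab}\ge0$, since otherwise disagreement would persist on a fixed open set. Therefore $W^\infty_{ab}=0$ on $F_{ab}$. The argument for (a) and the sign condition give $W^\infty=W^*$. A further scaling, by a factor tending to one, puts $W$ in $W^*+\mathcal V$.

(c) Pass to a subsequence on which $(W-W')/|W-W'|\to V$. For $x\in\Pi_{ab}$, let $s(W,x)$ be the zero of $s\mapsto W_{ab}(x+se_{ab})$. It is smooth in $W$ near $W^*$, with derivative bounded by $C|\bar x|$. Its derivative at $W^*$ in direction $V$ is $-V_{ab}(x)$.

On the line $x+\mathbb Re_{ab}$, the set where $\{h_W,h_{W'}\}=\{a,b\}$ lies between $s(W,x)$ and $s(W',x)$. It eventually fills this interval, up to endpoints, if $x\in F_{ab}$. It is eventually empty if $x\notin\overline{F_{ab}}$. Since $e_{ab}\perp\Pi_{ab}$, we have $f(x+se_{ab})\le Ce^{-c|x|}$ for all $s$. Dominated convergence and summation over pairs give $\rho(h_W,h_{W'})/|W-W'|\to\|V\|$. ∎

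For $\hat h\in\mathcal B_r$ and $y=\hat h(x)$, let $\Delta_1\le\Delta_2$ be the two smallest gaps $\hat W_{yj}(x)$ with $j\ne y$. Set $\Delta_2=\infty$ if $K=2$. Let $R=1+|\bar x|/\sqrt d$. Call $x$ *typical* if both $|\bar z|$ and $\big||g|-\sqrt d\big|$ are at most $d^{1/4}$.

**Lemma 2.** *(a) Let $t$, $\rho(\hat h,h^*)$ and $\rho(h',h^*)$ tend to zero. Uniformly in $d$,*

$$t^{-1}\mathbb P[\hat h\text{ ranks }a\text{ first and }b\text{ second at }X,\ \Delta_1\le t]\to\nu_{ab}(F_{ab}).$$

*The limit is the same if we also require $h'(X)\in\{a,b\}$. In particular, $\gamma_{ab}=\nu_{ab}(F_{ab})$.*

*(b) For small $r$, large $d$ and all $t>0$,*

$$\mathbb P[\Delta_2\le tR]\le Ct^2,\qquad\mathbb P[\Delta_1\le tR,\ X\text{ atypical}]\le\delta_dt,$$

*where $\delta_d\to0$ as $d\to\infty$.*

*Proof.* (a) Reduce to $d=2K$. On the line $x+\mathbb Re_{ab}$, the condition $0\le\hat W_{ab}\le t$ gives an $s$-interval of length $(1+o(1))t$ that shrinks to $0$. The other conditions eventually hold throughout its interior if $x\in F_{ab}$, and the ranking condition eventually fails if $x\notin\overline{F_{ab}}$. Apply dominated convergence as before.

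(b) Split $G=(G',G'')$, where $G'$ is $K$-dimensional and the logits of $\hat h$ depend only on $Y=(Z,G')$. The event $\Delta_1\le t$ puts $Y$ in one of boundedly many slabs of width $Ct$. The event $\Delta_2\le t$ puts it in an intersection of two such slabs with uniformly independent normals. Exponential decay of the density gives

$$\mathbb P[\Delta_i\le t,\ |Y|\ge\ell]\le Ct^ie^{-c\ell}\qquad(i=1,2).$$

On $\ell\le|Y|<\ell+1$ we have $R\le\ell+3+|G''|/\sqrt d$. Conditioning on $G''$ and summing over integers $\ell\ge0$ proves the first bound.

An atypical point has $|Y|\ge d^{1/4}/2$ or $\big||G''|-\sqrt d\big|\ge d^{1/4}/2$. The first case leaves only a vanishing tail of the sum. The second is an event for $G''$ of vanishing probability, and Cauchy–Schwarz finishes the proof. ∎

### A.2 Proof of Theorem 1

Let $U=(u_a)$ be the $g$-part of $V$, and put $\mathrm{TV}(U)=\sum_{a<b}\gamma_{ab}|u_a-u_b|$. For all $y\ne j$,

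$$\|V\|\ge\kappa\,\mathrm{TV}(U)\ge\kappa\lambda_{yj}|u_y-u_j|.\tag{1}$$

The first inequality follows from $\mathbb E|t+\langle u,G\rangle|\ge\kappa|u|$, and it is an equality if $V$ has only a $g$-part. For the second, let $\phi_a$ be the component of $u_a$ along $u_y-u_j$. Then

$$\mathrm{TV}(U)\ge\sum_{a<b}\gamma_{ab}|\phi_a-\phi_b|=\int\gamma(\{a:\phi_a>t\})\,dt\ge\lambda_{yj}|\phi_y-\phi_j|.$$

*Lower bound.* Suppose $h(x)=j\ne y$ and $\rho(h,\hat h)<r$. By Lemma 1, $h=h_{\hat W+V}$ with $V\in\mathcal V$ and $\rho(h,\hat h)\ge(1-\eta)\|V\|$. By (1) and Lemma 1(a), for a suitable $B$,

$$\hat W_{yj}(x)\le V_{jy}(x)\le|u_j-u_y||g|+C\|V\||\bar z|\le\frac{\|V\|(|g|+B|\bar z|)}{\kappa\lambda_{yj}}.$$

This gives the lower bound.

*Upper bound.* Let $j$ attain $M(x)$, and let $S$ be a minimum cut containing $j$ but not $y$. For $t>\hat W_{yj}(x)$, let $V$ have only the $g$-part

$$u_a=\big(\mathbb 1_S(a)-|S|/K\big)\,t\,g/|g|^2.$$

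Then $V\in\mathcal V$ and $\|V\|=\kappa\lambda_{yj}t/|g|$, and $\hat W+V$ strictly prefers $j$ to $y$ at $x$. Apply Lemma 1(a,c) and let $t\downarrow\hat W_{yj}(x)$.

The last assertion follows because $|G|/\sqrt d\to1$ in probability, while for $\hat h=h^*$ the laws of $Z$ and $M(X)$ do not depend on $d$. ∎

### A.3 Proof of Theorem 2

*Weighted margins.* For fixed positive symmetric weights $\chi$, put $M_\chi=\min_{j\ne y}\chi_{yj}\hat W_{yj}$. Choose $\tau\to\infty$ so slowly that $\tau\le m^{1/6}$ and $\tau\delta_d\to0$. Call a point *close* if $\Delta_1\le\tau R/m$.

By Lemma 2(b), with probability tending to one, all close pool points are typical and all pool points satisfy

$$\Delta_2>m^{-2/3}R.\tag{2}$$

On this event, for large $m$, a close point of type $\{a,b\}$ has $M_\chi=\chi_{ab}\Delta_1$. By Lemma 2(a) and the Poisson limit theorem, the values of $mM_\chi$, sorted by type, converge to independent Poisson processes on $[0,\infty)$ with rates $2\gamma_{ab}/\chi_{ab}$. The minimizer thus has type $\{a,b\}$ with limiting probability proportional to $\gamma_{ab}/\chi_{ab}$.

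Say that a score $\tilde M$ *tracks* $M_\chi$ if

- $\tilde M=(1+o(1))M_\chi$ uniformly on typical close points, and
- $m\tilde M\to\infty$ uniformly on points that are not close.

The first two points of a Poisson process are finite and distinct. A tracking score therefore has the same minimizer as $M_\chi$ with probability tending to one. Its two smallest values $\mu_1,\mu_2$ satisfy, with probability tending to one,

$$\mu_2\le\tau/m,\qquad\mu_2-\mu_1\ge1/(\tau m).\tag{3}$$

*Part 1.* By Theorem 1, $\sqrt d\,L_{\hat h}/\kappa$ tracks $M_\lambda=M$. For the second condition, note that this score is at least $c\min\{\sqrt d,\Delta_1/R\}$.

By (GH), each pair $\{a,b\}$ crosses one of the $K-1$ tree cuts whose value is $\lambda_{ab}$. The pairs assigned to one tree cut contribute at most one to $\Theta$, so $\Theta\le K-1$. Every pair crossing $S$ has $\lambda_{ab}\le\gamma(S)$, so these pairs contribute at least one.

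*Part 2.* Let

$$\tilde M_j=\frac{\sqrt d\,\hat W_{yj}(x)}{s_{yj}|\bar x|},\qquad\tilde M=\min_{j\ne y}\tilde M_j,\qquad\varsigma=\sigma\sqrt d.$$

The score $\tilde M$ tracks $M_{1/s}$. The noise makes class $j$ overtake $y$ with probability $\bar\Phi(\tilde M_j/\varsigma)$, where $\bar\Phi$ is the standard normal tail. Hence $D_\Sigma\ge\bar\Phi(\tilde M/\varsigma)$ everywhere. On (2),

$$D_\Sigma\le\bar\Phi(\tilde M/\varsigma)+K\bar\Phi(cm^{-2/3}/\varsigma).$$

The calibration and Lemma 2 give

$$1/m\ge\mathbb ED_\Sigma(X)\ge\bar\Phi(1)\,\mathbb P[\tilde M\le\varsigma]\ge c\min\{\varsigma,1\}.$$

So $u=1/(m\varsigma)$ is bounded below for large $m$. On (3), since $\tau\le m^{1/6}$,

$$\bar\Phi(\mu_1/\varsigma)-\bar\Phi(\mu_2/\varsigma)\ge\frac{u}{\tau\sqrt{2\pi}}e^{-\tau^2u^2/2}>K\bar\Phi(cm^{1/3}u)$$

for large $m$. The maximizer of $D_\Sigma$ is therefore the minimizer of $\tilde M$, and hence of $M_{1/s}$, with probability tending to one.

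*Part 3.* If $s_{ab}\lambda_{ab}$ is constant, both queries asymptotically minimize $M$. Otherwise their limiting type distributions differ, because every $\gamma_{ab}$ is positive. Finally,

$$\Sigma^{\rm cut}_{ab}=\int_{\lambda_{\min}}^\infty\mathbb 1\{\lambda_{ab}\ge\ell\}\,\ell^{-3}\,d\ell.$$

The indicator matrix of an equivalence relation is positive semidefinite, so $\Sigma^{\rm cut}$ is too. This is the classical Hilbert embedding of an ultrametric, applied to $1/\lambda$. Direct calculation gives $s_{ab}=1/\lambda_{ab}$. ∎

### A.4 A Gaussian Width Bound

The next lemma adapts the level decomposition of Fung & Harvey (2010) to signed, vector-valued cuts.

**Lemma 3.** *For independent $\xi_{ab}\sim\mathcal N(0,I_d)$,*

$$\mathbb E\sup_{\mathrm{TV}(U)\le1}\sum_{a<b}\sqrt{\gamma_{ab}\lambda_{ab}}\,\langle\xi_{ab},u_a-u_b\rangle\le C_0\sqrt d\log K.$$

*Proof. Counting signed cuts.* Fix $\ell>0$ and an integer $j\ge1$. We claim that the sets $S$ with $\gamma(S)\le j\ell$ produce at most $K^{6j}$ vectors

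$$\big(\mathbb 1_S(a)-\mathbb 1_S(b)\big)_{a<b,\ \lambda_{ab}\ge\ell}.$$

Call the equivalence classes of $\lambda_{ab}\ge\ell/2$ *blocks*. By (FH), these sets split the blocks into unordered parts in at most $K^{4j}$ ways. Call a block *active* if its split separates a pair of connectivity at least $\ell$. Given the splits, the vector is determined by one orientation for each active block. It suffices to show that the number $t$ of active blocks is at most $2j$.

If $t\ge1$, delete $t-1$ edges of weight below $\ell/2$ from the Gomory–Hu tree so that each remaining part contains exactly one active block. Pairs in different parts cross the cut of a deleted edge, so their total weight is at most $t\ell/2$. Each part $P$ satisfies $\gamma(P\cap S)\ge\ell$ and $\gamma(P\setminus S)\ge\ell$. Summing gives $2t\ell\le2\gamma(S)+t\ell$, so $t\le2j$.

*One coordinate.* Let $d=1$ and put

$$Y(S)=\sum_{a<b}\sqrt{\gamma_{ab}\lambda_{ab}}\,\xi_{ab}\big(\mathbb 1_S(a)-\mathbb 1_S(b)\big),\qquad Q=\max_{\emptyset\ne S\ne[K]}\frac{|Y(S)|}{\gamma(S)}.$$

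Let $Y_i(S)$ and $\gamma_i(S)$ be the contributions to $Y(S)$ and $\gamma(S)$ from pairs with $2^i\le\lambda_{ab}<2^{i+1}$. At most $K-1$ levels are nonempty, and $\operatorname{Var}Y_i(S)\le2^{i+1}\gamma_i(S)$.

Let $u\ge1$. By the count and the Gaussian tail bound, outside an event of probability at most $2\sum_{j\ge1}K^{1+6j-8ju}\le4K^{-u}$,

$$Y_i(S)^2\le2^{i+1}\gamma_i(S)\cdot16ju\log K\quad\text{whenever }\gamma(S)\le j2^i.$$

Only levels with $2^i\le\gamma(S)$ contribute. Taking $j=\lceil\gamma(S)/2^i\rceil$ yields

$$|Y_i(S)|\le8\sqrt{u\,\gamma_i(S)\gamma(S)\log K}.$$

We have $\gamma_i(S)\le2^{i+1}\Theta\le2^{i+1}K$. So the levels with $2^i\le\gamma(S)/K$ contribute at most $C_0\sqrt{\gamma(S)}$ to $\sum_i\sqrt{\gamma_i(S)}$. At most $1+\log_2K$ other levels contribute, and Cauchy–Schwarz bounds their sum by $C_0\sqrt{\gamma(S)\log K}$. Thus $Q\le C_0\sqrt u\log K$, and integrating the tail gives $\mathbb EQ^2\le C_0\log^2K$.

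*All coordinates.* By max-flow min-cut, there is a flow $\phi_{ab}$ with $|\phi_{ab}|\le Q\gamma_{ab}$ that has the same net outflow at every vertex as $\sqrt{\gamma_{ab}\lambda_{ab}}\,\xi_{ab}$. Do this separately in each of the $d$ coordinates. The sum in the lemma becomes $\sum_{a<b}\langle\phi_{ab},u_a-u_b\rangle$, where $|\phi_{ab}|\le\gamma_{ab}(Q_1^2+\dots+Q_d^2)^{1/2}$. Jensen's inequality completes the proof. ∎

### A.5 Proof of Theorem 3

Condition on the past and write $\epsilon=\epsilon_t$. Suppose every consistent hypothesis in $\mathcal B_r$ has error at most $\epsilon$, as holds for $t=0$. We show that one round reduces this bound to $\epsilon/2$, except with probability $e^{-cd}$. A union bound over rounds then proves the theorem.

Write the target as $W^\dagger$, a consistent parameter as $W^\dagger+V$, and $\hat W=W^\dagger+\hat V$. For small $r$, the ratio in Lemma 1(c) lies in $[1/2,2]$. Hence $\|V\|\le2\epsilon$ and $|V|\le C\epsilon$, and likewise for $\hat V$.

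Set $\theta=1/168$. We choose a large constant $\tau$, then a small constant $\delta$, and finally $r$ and $d_0$. Steps 1–3 concern $M$-queries.

**Step 1: the query density.** Lemma 2 gives $\mathbb P[M(X)\le u]\le3Ku$ for small $u$. Consider a point $x'$ with $M(x')\le2\epsilon\psi$, where $1/K\le\psi\le\tau$.

For a pool of size $m$, the density of the query at $x'$, relative to the law of $X$, is at least $m(1-6K\epsilon\psi)^{m-1}$. This is at least $\zeta/(2\epsilon)$ when $\zeta\le1/(12K\psi)$. Integrating over $1/(24K\psi)\le\zeta\le1/(12K\psi)$ bounds the density below by

$$\frac{c_0}{K\log K}\cdot\frac1{\epsilon\psi(1+\psi/K^2)}.\tag{4}$$

**Step 2: constraints from labels.** For $x\in F_{ab}$, define

$$\psi(x)=\frac1K+\frac{\lambda_{ab}|\hat V_{ab}(x)|}\epsilon,\qquad\omega(x)=1+\frac{\psi(x)}{K^2},\qquad \ell(x)=\frac{\theta\epsilon\psi(x)}{\lambda_{ab}}.$$

Each moment of $\psi$ under $\nu_{ab}$ is bounded independently of $d$ and $\epsilon$. Let $s^\dagger=s(W^\dagger,x)$, and define the segment

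$$I_{ab}(x)=\{x+(s^\dagger+s)e_{ab}:0<s\le\ell(x)\}.$$

Call $x$ *good* if $\psi(x)\le\tau$, $|s^\dagger|\le\delta/2$, and the following hold for all $|s|\le\delta$:

- $f(x+se_{ab})\ge f(x)/2$;
- at $x+se_{ab}$, logits $a,b$ strictly exceed the others under both $W^\dagger$ and $\hat W$.

Goodness is symmetric in $a,b$. The $\nu_{ab}$-mass of bad points can be made arbitrarily small, uniformly in $d$. Indeed, Markov's inequality controls $\psi$. The density condition, and a gap of $\sqrt\delta$ to the other logits under $W^*$, depend only on $z$ and fail on vanishing mass as $\delta\to0$. The remaining conditions then fail on vanishing mass as $r\to0$, since $|W^\dagger-W^*|$ and $|\hat W-W^*|$ are at most $Cr$.

For good $x$ and $x'\in I_{ab}(x)$, our choices ensure

$$\ell\le\delta/2,\qquad0<W^\dagger_{ab}(x')\le2\ell,\qquad|V_{ab}(x')-V_{ab}(x)|\le C\epsilon\delta\le\ell.$$

The label of $x'$ is therefore $a$, and consistency with this label forces

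$$V_{ba}(x)\le3\ell(x).\tag{5}$$

Also $M(x')\le\lambda_{ab}(|\hat V_{ab}(x)|+3\ell)\le2\epsilon\psi$, so (4) applies on the segment.

Segments for distinct ordered pairs are disjoint, because the pair records the target's two highest classes. Integrate (4) along the segments. With $\alpha=c_0\theta/(K\log K)$, the query law dominates a measure that gives the segments above good $dx$ the mass

$$\frac{\alpha\,\nu_{ab}(dx)}{\lambda_{ab}\,\omega(x)}.\tag{6}$$

Over all ordered pairs and all $x$, good or bad, the mass of (6) is at most $2\alpha\Theta\le1$. We can thus couple the $n$ queries to independent *marks*. A mark equals $(a,b,x)$ according to (6), and is empty with the remaining probability. Whenever $x$ is good, the corresponding query lies in $I_{ab}(x)$.

**Step 3: the marks detect every direction.** For $V\in\mathcal V$ with $\|V\|=1$, put

$$\phi_V(a,b,x)=\mathbb 1\{x\text{ good}\}\min\{\tau,\ \lambda_{ab}\,\omega(x)\,V_{ba}(x)_+\},$$

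with $\phi_V=0$ on an empty mark. Without the indicator and the truncation, its mean is exactly $\alpha$. By Cauchy–Schwarz, the indicator costs at most $C\alpha$ times the square root of the bad mass. The truncation costs at most $C\alpha/\tau$. We may therefore assume $\mathbb E\phi_V\ge7\alpha/8$.

Let $\Xi=\sup_{\|V\|=1}\sum_{i\le n}(\mathbb E\phi_V-\phi_V(\text{mark}_i))$. Symmetrization and contraction (Ledoux & Talagrand, 1991) give

$$\mathbb E\Xi\le2\,\mathbb E\sup_{\|V\|\le1}\sum_i\varepsilon_i\lambda_{a_ib_i}\,\omega(x_i)\,V_{b_ia_i}(x_i),$$

where the $\varepsilon_i$ are independent signs and empty marks are omitted.

Split $g=(g',g'')$, where $g'$ is $K$-dimensional and $\hat V$ acts only on $(1,z,g')$. The coordinates $(1,z,g')$ contribute at most $C\sqrt n$, by Lemma 1(a) and Cauchy–Schwarz. Under (6), $g''$ is standard Gaussian and independent of the rest of the mark. Conditionally on the rest, its contribution has the law of

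$$\sum_{a<b}\lambda_{ab}\sqrt{N_{ab}}\,\langle\xi_{ab},u''_a-u''_b\rangle.$$

Here $N_{ab}$ is the sum of $\omega(x_i)^2$ over marks of type $\{a,b\}$, and $\mathrm{TV}(U'')\le1/\kappa$ by (1).

Since $\mathbb EN_{ab}\ge cn$ and $\operatorname{Var}N_{ab}\le Cn$, we have $\mathbb E\max_{a<b}\sqrt{N_{ab}/\mathbb EN_{ab}}\le2$ for large $d$. The expected Gaussian supremum is convex and even in each coefficient, hence monotone in its absolute value. We may thus replace $N_{ab}$ by its mean at the cost of a factor two.

Put $\beta_{ab}=\epsilon^{-1}\int|\hat V_{ab}|\,d\nu_{ab}$, so that $\sum_{a<b}\beta_{ab}\le2$. By (6), $\mathbb EN_{ab}=2n\alpha\lambda_{ab}^{-1}\int\omega\,d\nu_{ab}$, and so

$$\lambda_{ab}\sqrt{\mathbb EN_{ab}}\le2\sqrt{n\alpha}\,\Big(\sqrt{\gamma_{ab}\lambda_{ab}}+\lambda_{ab}\sqrt{\beta_{ab}}/K\Big).$$

Lemma 3 handles the first term. For the second, use $\lambda_{ab}|u''_a-u''_b|\le1/\kappa$ and $\sum_{a<b}\sqrt{\beta_{ab}}\le K$. Altogether,

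$$\mathbb E\Xi\le C_0\sqrt{n\alpha d}\,\log K+C\sqrt n\le n\alpha/8,$$

provided the absolute constant in $n$ is large enough and $d\ge d_0$. Since $0\le\phi_V\le\tau$, the bounded differences inequality gives $\Xi\le n\alpha/4$ except with probability $e^{-cn}$.

**Step 4: the other query rules.** Run the actual rule on the same pools, and discard a mark whenever the actual query differs from the $M$-query. As $r\to0$, the pool size tends to infinity in probability. By Theorem 2, the discard probability is at most $\alpha/(16\tau)$ for small $r$ and large $d$.

Except with probability $e^{-cn}$, at most $n\alpha/(8\tau)$ marks are discarded. Step 3 and homogeneity then give

$$\sum_{\text{retained good marks}}\lambda_{ab}\,\omega(x)\,V_{ba}(x)_+\ge\frac{n\alpha}2\|V\|\qquad\text{for all }V\in\mathcal V.\tag{7}$$

**Step 5: halving the error.** The bounded variable $\mathbb 1\{\text{good}\}\,\omega\psi$ has mean at most

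$$2\alpha\big(\Theta/K+\|\hat V\|/\epsilon\big)\le6\alpha.$$

By Hoeffding's inequality, its sum is at most $7n\alpha$ except with probability $e^{-cn}$. For a parameter consistent with the new labels, (5) bounds the left side of (7) by $21\theta\epsilon n\alpha$. Hence $\|V\|\le42\theta\epsilon=\epsilon/4$, and its error is at most $\epsilon/2$. ∎

### A.6 Proof of Theorem 4

*Arbitrary queries.* In a normed space of dimension $D$, the ball of radius $r/2$ contains a $5\epsilon$-separated set of size at least $(r/(10\epsilon))^D$. Apply this to a subspace of $(\mathcal V,\|\cdot\|)$. By Lemma 1, the resulting targets lie in $\mathcal B_r$ and are more than $2\epsilon$ apart. A successful output therefore identifies the target.

The matrices in $\mathcal V$ with only a $g$-part form a subspace with $D=(K-1)d$. With the pools and the procedure's randomness fixed, $N$ labels distinguish at most $K^N$ targets. This proves the first bound.

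*Isotropic queries.* Choose $S$ with $\gamma(S)=\lambda_{\min}$, and put $p_S=\lambda_{\min}/\Gamma$. Use the $d$-dimensional subspace $u_a=(\mathbb 1_S(a)-|S|/K)u$, and draw the target $h_u$ uniformly from the packing.

The order of the logits within $S$, and within its complement, does not depend on $u$. Given a query $X$ and $\hat h$, the label is thus determined by the bit

$$Y=\mathbb 1\{\text{exactly one of }h_u(X),\hat h(X)\text{ lies in }S\}.$$

Let $J=1$ if $m\ge m_0$ and the type of the query crosses $S$, and let $J=0$ otherwise. Fix $\eta\in(0,1/2)$. We claim that, for large $m_0,d_0$ and small $r$, conditionally on any $u$ and any past,

$$\mathbb P[J=1]\le2p_S,\qquad\mathbb P[Y=1,\ J=0]\le\eta.\tag{8}$$

The first bound follows from Theorem 2(2) with $\Sigma=I$.

For the second, suppose first that $m\ge m_0$. The event then implies that $h_u(X)$ lies outside the type of $X$. By the proof of Theorem 2, there is a constant $C$ such that the query has $\Delta_1\le C/m$ except with probability $\eta/2$. By Lemma 2(a), the expected number of pool points with $\Delta_1\le C/m$ whose label lies outside their type tends to zero as $m_0\to\infty$ and $r\to0$.

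If $m<m_0$, then $Y=1$ requires $h_u$ and $\hat h$ to disagree somewhere in the pool. This has probability at most $2rm_0$, and shrinking $r$ completes the proof of (8).

Let $H_2$ be the binary entropy in nats. For small enough $\eta$,

$$H(Y\mid J)\le2p_S\log2+H_2(\eta)\le2p_S.$$

Fresh pools carry no information about $u$ given the past, and $J$ is known before the label arrives. By the chain rule, the whole transcript has mutual information at most $2p_SN$ with $u$. Fano's inequality gives

$$2p_SN\ge\frac d2\log\frac r{10\epsilon}-\log2,$$

which proves the second bound. ∎
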